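# The Price of Letting the Student Drive

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy distillation can collect its data with the teacher or with the student. Czarnecki et al. showed that the student-driven update is not a gradient field, yet found it the better choice in their experiments. We ask how much *slower* it can be than teacher-driven distillation on the same MDP, from the same initialisation. We answer this for the mean dynamics of tabular softmax students, with error measured by the probability that student and teacher ever disagree during an episode.

Although the student-driven field has no potential, it can be integrated exactly. From the resulting conservation law we show that the worst-case slowdown is $\tilde\Theta(\sqrt H)$ for horizon $H$. In acyclic MDPs there is also a bound free of the horizon and of the number of states: what the teacher achieves in time $T$, the student achieves up to a constant factor in time $O(T^2\log T)$. The exponent 2 is optimal. For deterministic teachers the worst-case slowdown is logarithmic. No coverage assumption is needed.

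## 1 Introduction

Distillation trains a student to reproduce the action distributions of a teacher, and it is widely used for both reinforcement learning agents and language models [1, 2, 4]. Every such method needs a *control policy*, which decides where the student receives feedback. One can follow the teacher [2] or the student [3, 4].

Czarnecki et al. [1] compared these choices on tabular problems. They showed that the student-driven update is not a gradient, and that it nevertheless converges. In their grid worlds it recovered the teacher's return about three times faster, and it lost only when error was measured along the teacher's own trajectories. This leaves a question open: *on a given problem, how much time can be lost by handing control to the student?* An untrained student may be exponentially unlikely to reach states that the teacher visits in every episode. Arguments based on occupancy ratios [9] therefore suggest an exponential answer.

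Existing theory addresses neighbouring questions. Statistical analyses compare offline and interactive imitation through guarantees over classes of problems [5, 6], and recent work identifies settings where interaction helps [7, 8]. These results do not bound one learning curve by the other. On the dynamical side, Hong et al. [11] and Zhao et al. [12] isolate the effect of the moving state distribution on the loss, and the latter prove a local recovery guarantee. Piskorz et al. [13] bound the sensitivity of a single update to that distribution. Closest to our setting, Strauss et al. [10] compare on-policy objectives for tabular students, with rates on a particular tree task and at prefixes that the student is assumed to keep reaching. We know of no earlier bound relating the two learning curves on an arbitrary MDP.

In Section 3 we integrate the student-driven dynamics, and characterise the updates for which the order of training tasks is irrelevant. In Section 4.1 we prove the main result, a bound on the slowdown for every instance. In Section 4.2 we match it up to logarithms. In Section 4.3 we show that the criterion matters: in expected KL along teacher trajectories there is no polynomial bound. Table 1 collects the rates.

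| Setting | Slowdown is always at most | Slowdown can be |
|---|---|---|
| Any episodic MDP | $O(\sqrt H\log^2(HT))$ | $\Omega(\sqrt H/\log H)$ |
| Acyclic MDP, any horizon | $O(T\log T)$ | $\Omega(T/\log^2T)$ |
| Tree | $O(\log^2T)$ | $\Omega(\log T)$ |
| Deterministic teacher | $O(\log(HT))$ | $\Omega(\log(HT))$ |

*Table 1. The factor by which teacher-driven time $T$ must be multiplied for student-driven distillation to reach the same disagreement, up to a constant. The number of actions and the range of the initial logits are held fixed.*

## 2 Preliminaries

We work with finite sets of states $\mathcal S$ and actions $\mathcal A$, where $|\mathcal A|\ge2$, a start distribution $\rho$, and transition probabilities $P(x|s,a)$. Any missing probability mass ends the episode. We assume that every policy ends the episode almost surely from every state. The states of an episode are $\tau_1,\dots,\tau_{|\tau|}$.

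A policy $q$ has transition matrix $P_q$, Green matrix $G_q=(I-P_q)^{-1}$ and expected visit counts $d_q=\rho G_q$. The teacher is $\pi$, and we abbreviate $d=d_\pi$. The horizon $H$ is the largest expected length of a teacher episode, over all starting states.

The MDP is *acyclic* if its states can be ordered so that all transitions go forward. It is a *tree* if, in addition, each state with an incoming transition has zero start probability and is entered from exactly one state–action pair. Autoregressive generation is an example.

The student is $\pi_\theta(s)=\mathrm{softmax}(\theta_s)$, and $B=\max_{s,a,b}|\theta_{s,a}(0)-\theta_{s,b}(0)|$ is the range of its initial logits. The expected cross-entropy update under control policy $q$ gives the dynamics

$$\dot\theta_s=d_q(s)\,\big(\pi(s)-\pi_\theta(s)\big).\tag{1}$$

In the terminology of [1], $q=\pi$ is *Teacher distill* and $q=\pi_\theta$ is *On-policy distill*. One unit of time represents $1/\eta$ episodes at a small learning rate $\eta$.

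To measure the error of a policy $q$, run a teacher episode and independently *flag* each step $(s,a)$ with probability $(1-q(a|s)/\pi(a|s))_+$. The *disagreement* is

$$D(q)=\Pr[\text{some step is flagged}].$$

A visit to $s$ is flagged with probability $\mathrm{TV}(\pi(s),q(s))$. Equivalently, $D(q)$ is the probability that the two policies ever act differently when their actions are maximally coupled at each step, as in speculative decoding [14]. It is symmetric in the two policies. It bounds the total variation between their trajectory laws, with equality for deterministic teachers, and so it bounds the gap in any return valued in $[0,1]$.

We write $D_{\rm tea}(t)$ and $D_{\rm stu}(t)$ for the disagreement along the two dynamics, started from the same $\theta(0)$. Proofs are in the Appendix.

## 3 Integrating the student-driven update

In (1), the control policy only sets the speed at which each state learns. Let $\vartheta_s(u)$ solve $\vartheta_s'=\pi(s)-\mathrm{softmax}(\vartheta_s)$ from $\theta_s(0)$, and put

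$$p_s(u)=\mathrm{softmax}(\vartheta_s(u)),\qquad \Delta_s(u)=\vartheta_s(u)-\vartheta_s(0),\qquad \varepsilon_s(u)=\mathrm{TV}(\pi(s),p_s(u)).$$

Then $\theta_s(t)=\vartheta_s(u_s(t))$, where the *clock* $u_s(t)$ is the integral of $d_q(s)$ up to time $t$. Under teacher control, $u_s(t)=t\,d(s)$. Under student control the clocks are coupled, but time can be eliminated from their equations.

**Theorem 1.** *Run student-driven distillation with a piecewise continuous schedule of start distributions, whose integral up to time $t$ is $m$. The clocks at time $t$ are the unique nonnegative solution of*

$$u_x=m_x+\sum_{s,a}P(x|s,a)\big[u_s\,\pi(a|s)-\Delta_{s,a}(u_s)\big],\qquad x\in\mathcal S.\tag{2}$$

*Every clock is nondecreasing in every coordinate of $m$. In particular, the final student depends on how much each start state was used, and not on the order.*

Equation (2) says that episodes move as they would under the teacher, except that each state diverts a net amount equal to the change in its logits. This is a continuous form of the abelian property of Diaconis and Fulton [15] and of abelian networks [16], with states as processors and episodes as messages. The property singles out local update rules.

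**Proposition 1.** *Consider smooth student-driven fields $X^\rho_s(\theta)=(\rho G_{\pi_\theta})(s)\,F_s(\theta)$. They commute for all pairs of start distributions if and only if $(\partial F_s/\partial\theta_r)F_r=0$ for all $r\ne s$.*

On-policy distill satisfies this condition with any smooth per-state loss. N-distill, the correction that restores the gradient property in [1], does not. That correction therefore gains a potential and loses independence of the curriculum.

## 4 Comparing control policies

### 4.1 Upper bounds

We now fix $\rho$ and state the main result.

**Theorem 2.** *Let $T\ge1$ and $\Lambda=|\mathcal A|\big(1+B+\log(1+T\max_sd(s))\big)$. Let $W$ be any of the following that applies:*

- *(a) $W=5\sqrt H\log(1+HT)$, in every MDP;*
- *(b) $W=4T$, if the MDP is acyclic;*
- *(c) $W=2\log T$, if the MDP is a tree;*
- *(d) $W=0$, if the teacher is deterministic.*

*Then*

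$$D_{\rm stu}(t)\le22\,D_{\rm tea}(T)\qquad\text{for all }t\ge2\Lambda(1+W)\,T.$$

The bound concerns the last iterate, and its benchmark is the actual teacher-driven error on the given instance. It involves neither the number of states nor a lower bound on any teacher probability. We always have $\max_sd(s)\le H$. In acyclic MDPs $\max_sd(s)\le1$, so (b) and (c) do not involve the horizon either.

The proof shows that almost all states which learn appreciably under teacher control receive at least as many visits under student control. By (2), the shortfall at a state $b$ is a sum of logit changes, each weighted by how much the corresponding action affects future visits to $b$. The quantity $W$ bounds the total of these weights.

For (a) we adapt the entropy bound on the variation of a martingale [18]. For (b) we follow two independent teacher episodes and charge each weight to their meeting at a state. This adapts the pairwise-difference potential that Braverman et al. [17] used for regular branching programs.

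### 4.2 Lower bounds

**Theorem 3.** *The following examples exist, with two actions and zero initial logits.*

*(i) For every even $H\ge6$, a tree with a deterministic teacher such that*

$$D_{\rm tea}(T)\le H/T\ \text{ for all }T>0,\qquad D_{\rm stu}(t)>\tfrac12\ \text{ for }t\le\tfrac H4\log\tfrac H4.$$

*(ii) For all integers $k\ge2$ and $n\ge1$, an acyclic MDP with $H=k^2$ such that*

$$D_{\rm tea}(T)\le\tfrac1{4k}\ \text{ for }T\ge8nk\log k,\qquad D_{\rm stu}(t)\ge\tfrac1{16}\ \text{ for }t\le\tfrac{nk^2}{16}.$$

Taking $T$ to be a large constant multiple of $H$ in (i) gives the logarithmic lower bounds of Table 1, whatever constant replaces 22. In (ii), given $H$ and $T$, choose the largest $k$ with $k^2\le H$ and $8k\log k\le T$, and then the largest admissible $n$. Together with Theorem 2, this shows that the worst slowdown over acyclic MDPs of horizon at most $H$ is

$$\tilde\Theta\big(\min\{T,\sqrt H\}\big).$$

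Example (ii) is a ladder on which the teacher performs an unbiased walk, while the untrained student drifts downwards. Each state diverts only a bounded number of episodes, but the diversions accumulate along the ladder. By (c) and (d), a polynomial slowdown needs both features of this example: a stochastic teacher and paths that merge.

### 4.3 The choice of criterion

Disagreement charges an episode once, however many of its steps go wrong. The criterion on which teacher control won in [1] charges every step:

$$K=\sum_sd(s)\,\mathrm{KL}(\pi(s)\,\|\,\pi_\theta(s)).$$

For this criterion the pessimistic intuition is correct.

**Proposition 2.** *For every integer $j\ge2$ there is an acyclic two-action MDP, with a deterministic teacher and zero initial logits, such that $K_{\rm tea}(j^3)\le3/j$ and $K_{\rm stu}(t)\ge\log\frac32$ for all $t\le(3/2)^j$.*

In this example the whole gap comes from a fraction $j^{-2}$ of the episodes, which is consistent with Theorem 2.

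## 5 Conclusions

Student-driven distillation has an exact conservation law, and this law limits how far it can fall behind teacher-driven distillation. In disagreement, the price is logarithmic for deterministic teachers and polylogarithmic on trees. In general it is $\sqrt H$ up to logarithms, and in acyclic MDPs the training time is at most squared, up to a logarithm.

Our results concern the mean cross-entropy dynamics of tabular students. We have not treated sampling noise or shared parameters. We also leave open the logarithmic gaps in Table 1, the need for the factor $|\mathcal A|$ in $\Lambda$, and the largest possible speed-up from student control.

# Appendix

## A Integration of the dynamics

**Proof of Theorem 1.** Define

$$N_{s,a}(u)=\int_0^up_{s,a}(w)\,dw=u\,\pi(a|s)-\Delta_{s,a}(u).$$

The occupancy equation of the current student is

$$\dot u_x=\rho_t(x)+\sum_{s,a}P(x|s,a)\,p_{s,a}(u_s)\,\dot u_s.$$

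Integrating it gives (2).

Suppose that $u$ and $\tilde u$ solve (2) for $m$ and $\tilde m$. Let $q(s)$ be the average of $p_s$ between $\tilde u_s$ and $u_s$, or any distribution if these coincide. Then $N_{s,a}(u_s)-N_{s,a}(\tilde u_s)=(u_s-\tilde u_s)\,q(a|s)$, so $u-\tilde u=(m-\tilde m)G_q$. Since $G_q\ge0$, this gives both uniqueness and monotonicity. ∎

**Proof of Proposition 1.** Write $d^\rho=\rho G_{\pi_\theta}$, and let $\partial_r$ denote differentiation in the block $\theta_r$ along $F_r$. Only row $r$ of $P_{\pi_\theta}$ depends on $\theta_r$. Hence, for a second start distribution $\sigma$,

$$\partial_rd^\sigma=d^\sigma(\partial_rP_{\pi_\theta})G_{\pi_\theta}=d^\sigma(r)\,w_r,$$

where the vector $w_r$ does not depend on $\sigma$. The derivative of $d^\sigma$ along $X^\rho$ is thus $\sum_rd^\rho(r)d^\sigma(r)w_r$. This is symmetric in $\rho$ and $\sigma$, so it cancels from the Lie bracket and leaves

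$$[X^\rho,X^\sigma]_s=\sum_{r\ne s}\big(d^\rho(r)d^\sigma(s)-d^\sigma(r)d^\rho(s)\big)\,\partial_rF_s.$$

Sufficiency follows. Conversely, if the bracket vanishes for all distributions, then by bilinearity it vanishes for all signed $\rho,\sigma$. As $G_{\pi_\theta}$ is invertible, at any given $\theta$ we can make $d^\rho$ and $d^\sigma$ the indicators of $r$ and $s$. This gives $\partial_rF_s=0$. ∎

To see that N-distill fails the condition, take two actions at $s$, of which only the first leads to a final state $r$. With $p=\pi_\theta(s)$ and $\ell_r$ the cross-entropy at $r$,

$$F_s=\pi(s)-p-\ell_r\,p_1p_2\,(1,-1).$$

Moreover $\partial_r\ell_r=-\|F_r\|^2$, which is nonzero unless $r$ is already learned.

## B Learning at a single state

We drop the state index in this section.

**Lemma 1.** *(i) The error $\varepsilon(u)$ is nonincreasing, and $\varepsilon(u)\ge e^{-u/2}\varepsilon(0)$.*

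*(ii) For $0\le v\le U$ and every action $a$,*

$$-|\mathcal A|\big(1+B+\log(1+U)\big)\,U\,p_a(U)\ \le\ \Delta_a(v)\ \le\ U\pi_a.$$

**Proof.** (i) The vector $x=\pi-p$ satisfies $x'=(pp^\top-\mathrm{diag}\,p)\,x$. This matrix has nonnegative off-diagonal entries and zero column sums, so the evolution does not increase $\|x\|_1$. Its $\ell_1$ operator norm is $\max_a2p_a(1-p_a)\le\frac12$, which gives the lower bound.

(ii) The upper bound follows from $\Delta_a'\le\pi_a$. For the lower bound assume $U>0$, and set

$$y_a=e^{\vartheta_a},\qquad Z=\sum_ay_a,\qquad \zeta=\frac{Z'}Z=\sum_ap_ax_a,\qquad R(u)=Z(u)\int_0^u\frac{dw}{Z(w)}.$$

We first show that $R(U)\le|\mathcal A|U$. The function $\xi=\max_a(p_a-\pi_a)$ is nonnegative and Lipschitz. Since $\sum_ax_a=0$, we have $-\xi\le\zeta\le(|\mathcal A|-1)\xi$. Almost everywhere, for a maximising action $a$,

$$\xi'=p_a(x_a-\zeta)=-p_a(\xi+\zeta)\le-\xi(\xi+\zeta),$$

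because $p_a\ge\xi$. Together with $R'=1+\zeta R$, this gives $(\xi R)'\le\xi(1-\xi R)$. As $R(0)=0$, we have $\xi R\le1$ throughout. Hence $R'\le|\mathcal A|$, as required.

Next, $(1/y_a)'=(p_a-\pi_a)/y_a\le1/Z$. With $z=y_a(0)\int_0^Udw/Z(w)$, it follows that $y_a(0)/y_a(v)\le1+z$ for all $v\le U$. Therefore

$$-\Delta_a(v)\le\log(1+z),\qquad p_a(U)\ge\frac{z}{(1+z)R(U)}.$$

Using $\frac{1+z}{z}\log(1+z)\le1+\log(1+z)$, we obtain

$$-\Delta_a(v)\le\big(1+\log(1+z)\big)R(U)\,p_a(U).$$

Finally, the mean logit is conserved, so $Z(w)\ge e^{-B}y_a(0)$ and $z\le e^BU$. Thus $\log(1+z)\le B+\log(1+U)$. ∎

## C Proof of Theorem 2

Let $u_s$ be the student-driven clocks at time $t$, and let $U_s=Td(s)$ be the teacher-driven clocks at time $T$. Put

$$\nu(s)=p_s(U_s),\qquad \varepsilon_s^*=\varepsilon_s(U_s),\qquad \delta=D(\nu)=D_{\rm tea}(T).$$

All probabilities below refer to teacher episodes.

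**Step 1: discarding states where the benchmark fails.** Call $s$ *bad* if an episode started at $s$ is flagged for $\nu$ with probability above $\frac12$, and *good* otherwise. We claim that

$$\Pr[\text{visit a bad state}]\le2\delta,\qquad \sum_{s\text{ good}}d(s)\,\varepsilon_s^*\le2\delta.\tag{3}$$

The first bound is the strong Markov property at the first bad state. The sum in the second is $\mathbb EM$, where $M$ counts the flags at good states. We have $\Pr[M\ge1]\le\delta$. Each further such flag requires a later visit to a good state, from which any flag has probability at most $\frac12$. Hence $\Pr[M\ge i+1]\le\frac12\Pr[M\ge i]$ for $i\ge1$, and $\mathbb EM\le2\delta$.

**Step 2: a linear lower bound on the clocks.** Call a good state *heavy* if $U_s\ge1$, and *light* otherwise. Set $v_s=\min(u_s,U_s)$ at heavy states and $v_s=0$ elsewhere. At bad states put $\kappa_{s,a}=\pi(a|s)$. At good states put

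$$\kappa_{s,a}=\frac1{u_s}\int_{v_s}^{u_s}\big(\pi(a|s)-p_{s,a}(w)\big)_+\,dw,$$

with $\kappa_{s,a}=0$ if $u_s=0$. In every case $0\le\kappa_{s,a}\le\pi(a|s)$ and

$$N_{s,a}(u_s)\ge\big(\pi(a|s)-\kappa_{s,a}\big)u_s-\Delta_{s,a}(v_s).\tag{4}$$

By Lemma 1(i), $\varepsilon_s(w)\le\varepsilon_s^*$ for $w\ge U_s$. At light states, $\varepsilon_s(w)\le\varepsilon_s(0)\le2\varepsilon_s^*$ for every $w$. So $\sum_a\kappa_{s,a}\le2\varepsilon_s^*$ at all good states.

Now independently *mark* each step $(s,a)$ of a teacher episode with probability $\kappa_{s,a}/\pi(a|s)$. By (3), some step is marked with probability at most $6\delta$. Unmarked steps have transition matrix

$$\hat P(s,x)=\sum_a\big(\pi(a|s)-\kappa_{s,a}\big)P(x|s,a).$$

Fix a heavy state $b$. Let $f(x)=(I-\hat P)^{-1}(x,b)$, and let $f=0$ once the episode has ended. Then $0\le f\le G_\pi(\cdot,b)$. The number $\hat d(b)=\sum_x\rho(x)f(x)$ is the expected number of visits to $b$ that no mark precedes. Define

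$$Q(s,a)=\sum_xP(x|s,a)f(x),\qquad V(s)=\sum_a\pi(a|s)Q(s,a),\qquad \omega(s)=\sum_a\pi(a|s)\,|Q(s,a)-V(s)|.$$

Insert (4) into (2), multiply by $f(x)$ and sum over $x$. Since $f-\hat Pf$ is the indicator of $b$, and $\sum_a\Delta_{s,a}=0$, we get

$$u_b\ge t\,\hat d(b)-\sum_{s\text{ heavy}}\sum_a\Delta_{s,a}(v_s)\big(Q(s,a)-V(s)\big).$$

We bound each summand by Lemma 1(ii). If $Q\ge V$, it is at most $U_s\pi(a|s)(Q-V)$. If $Q<V$, it is at most

$$\Lambda U_s\,\nu(a|s)(V-Q)\le\Lambda U_s\big[\pi(a|s)(V-Q)+(\nu(a|s)-\pi(a|s))_+V\big].$$

Summing gives

$$u_b\ge t\,\hat d(b)-\Lambda T\Big[\sum_{s\text{ heavy}}d(s)\,\omega(s)+\sum_{s\text{ good}}d(s)\,\varepsilon_s^*V(s)\Big].\tag{5}$$

**Step 3: discarding states that are usually reached through errors.** Define

$$Y_i=\mathbf 1[\text{a step before }i\text{ is marked}]+\sum_{j<i,\ \tau_j\text{ good}}\varepsilon^*_{\tau_j},\qquad Y=Y_{|\tau|+1}.$$

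By Steps 1 and 2, $\mathbb EY\le8\delta$. Let $c(x)=\mathbb E\sum_i\mathbf 1[\tau_i=x]\,Y_i$, and call $x$ *shadowed* if $c(x)>d(x)/2$.

Let $\chi(x)$ be the probability that an episode from $x$ visits no shadowed state at a later step. We decompose according to the last visit to a shadowed state. Since $Y\ge Y_i$ and $Y_i$ depends only on earlier steps, the Markov property gives

$$\mathbb EY\ge\sum_{x\text{ shadowed}}c(x)\chi(x)\ge\frac12\sum_{x\text{ shadowed}}d(x)\chi(x)=\frac12\Pr[\text{visit a shadowed state}].$$

So a shadowed state is visited with probability at most $16\delta$.

Expanding the definition of $c(b)$ gives

$$c(b)=\big(d(b)-\hat d(b)\big)+\sum_{s\text{ good}}d(s)\,\varepsilon_s^*\,(P_\pi G_\pi)(s,b).$$

Both terms are nonnegative, and $V(s)\le(P_\pi G_\pi)(s,b)$. If $b$ is not shadowed, then $\hat d(b)\ge d(b)/2$ and the last sum in (5) is at most $d(b)/2$.

**Step 4: conclusion.** Lemma 2 below bounds the other sum in (5) by $Wd(b)$. Since $t\ge2\Lambda(1+W)T$ and $\Lambda\ge2$, every heavy unshadowed state satisfies

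$$u_b\ge d(b)\big[t/2-\Lambda T(W+\tfrac12)\big]\ge Td(b).$$

Hence $\varepsilon_s(u_s)\le2\varepsilon_s^*$ at every good unshadowed state, whether heavy or light. A union bound over visits to bad states, visits to shadowed states and flags elsewhere gives

$$D_{\rm stu}(t)\le2\delta+16\delta+4\delta=22\delta.\qquad∎$$

**Lemma 2.** *For every heavy $b$, and in each case of Theorem 2, $\sum_{s\text{ heavy}}d(s)\,\omega(s)\le W\,d(b)$.*

**Proof.** Write $\alpha=d(b)\ge1/T$. From $f=\mathbf 1_b+\hat Pf$ and $\hat Pf\le V$ we have

$$f(s)\le V(s)\ \text{ for }s\ne b,\qquad f(b)\le1+V(b).\tag{6}$$

Also $f(b)\le G_\pi(b,b)\le H$.

*(a) Any MDP.* Put $L=\log(1+HT)$ and $\psi(y)=(y+\alpha)\log(1+y/\alpha)-y$. On $[0,\infty)$ this function is convex and increasing, with $\psi(0)=0$ and $\psi'(y)=\log(1+y/\alpha)$.

Let $X$ be the outcome of one teacher step from $s$, and set $J(s)=\mathbb E\psi(f(X))-\psi(V(s))$. With $Z=f(X)+\alpha$, this equals $\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. Jensen's inequality, followed by Pinsker's inequality for the density $Z/\mathbb EZ$, gives

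$$\omega(s)^2\le\big(\mathbb E|Z-\mathbb EZ|\big)^2\le2\big(V(s)+\alpha\big)J(s).\tag{7}$$

Since $dP_\pi\le d$, (6) gives

$$\sum_sd(s)J(s)\le\sum_sd(s)\big[\psi(f(s))-\psi(V(s))\big]\le\alpha\,\psi'(f(b))\le\alpha L.\tag{8}$$

From any state, an episode lasts more than $\lceil2H\rceil$ steps with probability at most $\frac12$. So $n=\lceil2H\rceil\lceil\log_2(HT)\rceil$ satisfies $\Pr[|\tau|>n]\le1/(HT)$. The expected number of pairs $n<j<i\le|\tau|$ is then at most $H^2\Pr[|\tau|>n]\le H\alpha$. Consequently

$$\sum_sd(s)V(s)\le\mathbb E\sum_i(i-1)\mathbf 1[\tau_i=b]\le(n+H)\alpha.$$

As $\sum_sd(s)\le H$, we obtain $\sum_sd(s)(V(s)+\alpha)\le(n+2H)\alpha\le12HL\alpha$. Cauchy–Schwarz with (7) and (8) now gives $\sum_sd(s)\omega(s)\le\sqrt{24H}\,L\alpha\le W\alpha$.

*(b) Acyclic MDPs.* Let $r=f-V$. Here $r(b)=1$, and $r\le0$ elsewhere by (6). Moreover $\sum_sd(s)r(s)=\sum_s\rho(s)f(s)\ge0$. Therefore $\sum_sd(s)|r(s)|\le2\alpha$.

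Order the states so that transitions go forward, with termination last. Reveal two independent teacher episodes as follows. If their positions differ, advance the earlier one. If they coincide, advance both. Any state visited by both episodes is then occupied by both at once, so they meet at $s$ with probability $d(s)^2$.

Let $\Phi$ be the absolute difference between the values of $f$ at the two positions. Jensen's inequality gives two bounds:

- When one episode advances alone from $s$, the expected change in $\Phi$ is at least $-|r(s)|$.
- When both advance from $s$, $\Phi$ starts at zero and its new expectation is at least $\omega(s)$.

The potential $\Phi$ starts nonnegative and ends at zero. Summing its expected changes yields

$$\sum_sd(s)^2\,\omega(s)\le2\sum_sd(s)|r(s)|\le4\alpha.$$

Heavy states satisfy $d(s)\le Td(s)^2$, which proves the claim.

*(c) Trees.* The value $Q(s,a)$ vanishes unless $s$ is a proper ancestor of $b$ and $a$ is the action $a_s$ leading towards $b$. For such $s$ we have $\omega(s)=2(1-\pi(a_s|s))V(s)$ and $d(s)V(s)\le\alpha$. Summing over these ancestors,

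$$\sum_sd(s)\,\omega(s)\le2\alpha\sum_s\log\frac1{\pi(a_s|s)}\le2\alpha\log\frac1\alpha\le2\alpha\log T.$$

*(d) Deterministic teachers.* Here $\omega=0$. ∎

## D The examples

Consider first a two-action state with a deterministic teacher and zero initial logits. The logit gap $g$ solves $g'=2/(1+e^g)$, so $g+e^g-1=2u$. Since $0\le g\le e^g-1$, we have $1+u\le e^g\le1+2u$. Writing $\Delta=g/2$ for the change in the logit of the teacher's action,

$$\frac1{2+2u}\le\varepsilon(u)\le\frac1{2+u},\qquad \Delta(u)\ge\tfrac12\log(1+u),\qquad \mathrm{KL}(\pi\|p(u))\le\frac1{1+u}.\tag{9}$$

A *chain* is a sequence of such states in which the teacher's action advances and the other action ends the episode.

**Proof of Theorem 3(i).** Take a chain of $H$ states, starting at the first. By (9), $D_{\rm tea}(T)\le H\varepsilon(T)\le H/T$.

Under student control, (2) reads $u_1=t$ and $u_{h+1}=u_h-\Delta(u_h)$, so $\varepsilon(u_h)$ is nondecreasing in $h$. Suppose that $D_{\rm stu}(t)=1-\prod_h(1-\varepsilon(u_h))\le\frac12$. Then $\sum_h\varepsilon(u_h)\le\log2<1$, so $\varepsilon(u_h)<2/H$ for every $h\le H/2$. By (9), these states have $1+u_h>H/4$. Therefore

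$$t\ge\sum_{h\le H/2}\Delta(u_h)>\tfrac H4\log\tfrac H4.\qquad∎$$

**Proof of Theorem 3(ii).** It suffices to treat $n=1$, since starting uniformly in one of $n$ disjoint copies slows both dynamics by exactly a factor $n$.

The states are pairs $(h,j)$, with layer $1\le h\le H=k^2$ and level $0\le j\le k-1$. The start is uniform on the first layer. Each step advances one layer, and the episode ends after the last. The two actions are:

- *up*, which raises the level by one with probability $\frac13$ and otherwise keeps it;
- *down*, which lowers the level by one.

A move beyond either end leaves the level unchanged. The teacher plays *up* with probability $\frac34$. Its walk on the levels is symmetric, so $d=1/k$ everywhere.

At each state, the student's probability $p$ of *up* rises from $\frac12$ towards $\frac34$. The error $\varepsilon=\frac34-p$ satisfies $\varepsilon'=-2p(1-p)\varepsilon$, where $\frac38\le2p(1-p)\le\frac12$. The logit of *up* changes by $\Delta(u)=\int_0^u\varepsilon\ge0$. Thus

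$$\tfrac14-\tfrac12\Delta(u)\le\varepsilon(u)\le\tfrac14e^{-3u/8}.\tag{10}$$

For $T\ge8k\log k$ this gives $D_{\rm tea}(T)\le k^2\varepsilon(T/k)\le1/(4k)$.

Under student control, let $u_{h,j}$ be the clocks, and extend them to a layer $H+1$ by the same recursion (2). Each layer has total clock $t$. Put $S_h=\sum_jj^2u_{h,j}$. Let $a_j\ge0$ be the increase in $j^2$ caused by an upward move from level $j$, and $b_j\ge0$ the decrease caused by a downward move. Then $a_j-b_j\le2$ and $b_j\ge j$, including at both ends. By (2),

$$S_{h+1}-S_h=\sum_j\Big[\frac{a_j-b_j}4\,u_{h,j}-\Big(\frac{a_j}3+b_j\Big)\Delta(u_{h,j})\Big]\le\frac t2-\sum_jj\,\Delta(u_{h,j}).$$

Sum over $h$, using $S_{H+1}\ge0$ and $S_1\le tk^2/3=tH/3$. This gives $\sum_{h,j}j\,\Delta(u_{h,j})\le Ht$, so some layer $h$ has $\sum_jj\,\Delta(u_{h,j})\le t$. By (10), the probability of a flag in that layer alone is

$$\frac1k\sum_j\varepsilon(u_{h,j})\ge\frac1{k(k-1)}\sum_jj\,\varepsilon(u_{h,j})\ge\frac18-\frac t{2k(k-1)}.$$

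This is at least $\frac1{16}$ whenever $t\le k^2/16$. ∎

**Proof of Proposition 2.** With probability $1-j^{-2}$, the episode starts in a state where both actions end it. Otherwise it starts at the beginning of one of $2^j$ disjoint chains of length $j$, chosen uniformly. All chains lead into a common corridor of $j^2$ states, in which both actions advance. The teacher is deterministic everywhere.

By (9), at teacher-driven time $T=j^3$ the single state contributes at most $1/T$ to $K$. The chains contribute at most $j\cdot j^{-2}$, and the corridor at most $j^2/T$. The total is at most $3/j$.

Under student control with $t\le(3/2)^j$, every chain clock is at most $t\,j^{-2}2^{-j}\le\frac14$. By (9), a state with such a clock plays the teacher's action with probability at most $\frac23$. Hence every corridor clock is at most $t\,j^{-2}(2/3)^j\le\frac14$. Each of the $j^2$ corridor states therefore has KL at least $\log\frac32$, and each has teacher occupancy $j^{-2}$. ∎
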